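\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\I}{\mathbf I}
\newcommand{\bi}{\leftrightarrow}

\title{From Three to $3^{k/2}$: Lossless Cluster Reduction\\ of Causal Diagrams with Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose the variables of a known causal diagram are grouped into $k$ clusters. How many representatives per cluster does another diagram need in order to have exactly the same identifiable cluster-level effects? It has been proposed that three suffice. We show that the worst-case answer is $3^{k/2}$, up to a factor polynomial in $k$, and that three already fail for ten clusters. The result rests on a complete axiomatization of cluster-level identifiability. Apart from trivial queries there are only two laws: outcome sets can be shrunk, and treatment sets can be united. We also characterize the sets of identifiable effects that can occur under any prescribed cluster graph, cyclic or not. It follows that $6k3^k$ representatives per cluster always preserve both identifiability and the cluster graph. A constant number suffices for queries involving two clusters, but not for queries involving three.
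\end{abstract}

\section{Introduction}

In a causal diagram with latent confounding, an effect is identifiable exactly when the diagram contains no hedge for it \cite{SP06,Shp23}. Often the variables come in clusters, and only the effects of whole clusters on other clusters are of interest. A cluster graph, or C-DAG, records which clusters are joined by edges \cite{ARTB23}. This summary is small but lossy: an effect can be identifiable in the diagram and not in its C-DAG.

The L2C framework of Li \cite{Li26} proposes a middle course. It learns the micro-level structure, keeps three representatives of each cluster, and asserts that macro-level identifiability is unchanged. The number three comes from a theorem of Yvernes et al.\ \cite{YDR25}, which concerns the validity of one do-calculus step in \emph{all} diagrams compatible with a C-DAG. L2C states its reduction for C-DAGs, but its Algorithm~1 and Example~5.1 apply the reduction to \emph{one} diagram. This raises a different question. How small can a clustered diagram be made without changing the answer to any macro identifiability query?

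Let $r(k)$ be the number of representatives per cluster that is needed in the worst case for $k$ clusters. To estimate it, we first determine which collections of answers can occur at all. Our contributions are as follows.

1) We prove that two inference rules, together with the trivial queries, completely axiomatize macro identifiability (Theorem~\ref{thm:axioms}). The proof shows that hedges can simulate monotone circuits.

2) We prove that for $k\ge3$,
\[
\frac{3^{k/2}}{12\,k^{5/4}}\;\le\; r(k)\;\le\;5\cdot3^{k/2}+3k
\]
(Theorem~\ref{thm:size}). The lower bound holds for diagrams with an acyclic C-DAG, and against every method of choosing and connecting representatives. We also locate the boundary at which a constant stops being enough (Theorem~\ref{thm:order}), and show that checking a proposed reduction is coNP-complete (Theorem~\ref{thm:conp}).

3) For every C-DAG, we characterize the sets of macro effects that are exactly the identifiable ones in some compatible diagram. As a consequence, every diagram has a lossless reduction with the same C-DAG and at most $6k3^k$ variables per cluster (Theorem~\ref{thm:cdag}).

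\section{Related Work}

\textbf{Reasoning over All Compatible Diagrams.} Anand et al.\ \cite{ARTB23} show that an effect that is not identifiable in an acyclic C-DAG is not identifiable in some compatible diagram. Ferreira and Assaad \cite{FA25} study the do-calculus in cyclic cluster graphs. Yvernes \cite{Yve25} shows that clusters of size four suffice to decide whether a separation holds in all compatible diagrams. Yvernes et al.\ \cite[Theorem 4]{YDR25} obtain size three for each do-calculus rule. These results treat one query at a time, and the witnessing diagram may change with the query. Our lower bound does not contradict them, since we ask for a single diagram that is right about all queries.

\textbf{Identification-Invariant Clustering.} The closest work concerns a fixed diagram. Tikka, Helske and Karvanen \cite{THK23} give conditions under which a transit cluster can be collapsed to one vertex without changing the identifiability of effects outside it. Nyk\"anen et al.\ \cite{NTTK26} extend this to coherent clusters. These are sufficient conditions on special clusters. We allow every diagram and every partition, let the clusters themselves be treatments and outcomes, and determine the optimal exponential rate. We know of no earlier bound of this kind, and of no earlier axiomatization of identifiability.

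\textbf{Borrowed Techniques.} Our question is a causal analogue of the mimicking network problem for terminal cuts \cite{HKNR98,KR13}. The form of Theorem~\ref{thm:axioms} follows the axiomatizations of functional dependence \cite{Arm74} and of marginal independence \cite{GPP91}. The counting argument is Shannon's \cite{Sha49}. Lemma~\ref{lem:split} adapts the classical splitting of variables into two halves, which gives circuits with $O(2^{n/2})$ gates of unbounded fan-in \cite{Dan96}. Hedges have served as gadgets in hardness proofs before \cite{AEK22}. The parity device in Theorem~\ref{thm:cdag} is the usual double cover of a graph.

\section{Preliminaries}

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. For a statement $E$, the symbol $[E]$ is its truth value. Directed paths and walks may have length zero.

\subsection{Micro-Level Graphs}
A \emph{diagram} $\G$ is an acyclic directed mixed graph whose variables are partitioned into nonempty clusters indexed by $[k]$. A set of variables is \emph{c-connected} if it is nonempty and is connected by the bidirected edges between its members.

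A \emph{query} is a pair $q=(X_q,Y_q)$ of disjoint subsets of $[k]$. It stands for the joint effect of all variables in the clusters of $X_q$ on all variables in the clusters of $Y_q$. There are $3^k$ queries. Identifiability has its usual nonparametric meaning, from a positive observational distribution. A variable is \emph{treated} if its cluster is in $X_q$. It is \emph{$q$-active} if it has a directed path to a cluster of $Y_q$ that contains no treated variable. In particular, treated variables are not active.

\begin{definition}[Hedge]\label{def:hedge}
A \emph{hedge} for $q$ is a pair $(F,S)$ of c-connected sets with $S\subseteq F$ such that every variable of $S$ is $q$-active, every variable of $F$ has a directed path to $S$ inside $F$, and $F$ contains a treated variable.
\end{definition}

\begin{theorem}[Hedge criterion; \cite{SP06}, {\cite[Proposition 1]{Shp23}}]
A query is identifiable in $\G$ if and only if $\G$ contains no hedge for it. This can be decided in polynomial time.
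\end{theorem}

The cited papers define a hedge as a pair of nested C-forests. The vertex sets of those forests satisfy Definition~\ref{def:hedge}. Conversely, from $(F,S)$ one obtains two $S$-rooted C-forests by keeping the bidirected edges and, for each variable of $F\setminus S$, the first edge of a shortest directed path to $S$ inside $F$.

We will use three immediate consequences of the definition.
\begin{itemize}
\item[(H1)] Since $|F|\ge2$, every variable of $F$ has a bidirected neighbor in $F$.
\item[(H2)] A variable of $F$ with no child in $F$ belongs to $S$, so it is active and not treated.
\item[(H3)] In a disjoint union of diagrams, with clusters of the same index merged, a query has a hedge if and only if it has one in some part.
\end{itemize}

\subsection{Macro-Level Abstraction}
The \emph{C-DAG} of $\G$ is the mixed graph on $[k]$ that has $i\to i'$, or $i\bi i'$, whenever $i\ne i'$ and $\G$ has an edge of that type from cluster $i$ to cluster $i'$. It may have directed cycles. As in \cite{ARTB23}, edges inside a cluster are not recorded.

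\begin{definition}[Pattern and lossless reduction]
The \emph{pattern} $\I(\G)$ is the set of queries that are identifiable in $\G$. Two diagrams are \emph{equivalent} if they have the same pattern. We let $r(k)$ be the least $r$ such that every diagram with $k$ clusters is equivalent to one with at most $r$ variables in each cluster.
\end{definition}

The representatives in an equivalent diagram may be new variables. Some such freedom is necessary, because deleting variables achieves no bound at all.

\begin{example}
Take clusters $\{U\}$, $\{W\}$ and $\{Z_1,\dots,Z_n\}$, with edges $U\to W$, $Z_l\to W$ for all $l$, and $U\bi Z_1\bi\cdots\bi Z_n\bi W$. The whole graph, with $S=\{W\}$, is a hedge for the effect of $U$ on $W$. Deleting any $Z_l$ makes this effect identifiable.
\end{example}

\section{Method}

We regard a query as the input to a computation whose output is the presence of a hedge. The \emph{state} of cluster $i$ under $(X,Y)$ is
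\[
\sigma_i=\alpha_i+\beta_i\in\{0,1,2\},\qquad \alpha_i=[i\in Y],\quad \beta_i=[i\notin X].
\]
Thus the state is $0$ for a treatment, $2$ for an outcome, and $1$ otherwise.

\subsection{Hedges as Circuits}
A \emph{circuit} consists of OR gates of arbitrary fan-in and AND gates of fan-in two. An OR gate with no inputs is false.

\begin{lemma}[Simulation]\label{lem:sim}
Fix $x\in[k]$ and a nonempty set $J\subseteq[k]\setminus\{x\}$. Let $\Gamma$ be a circuit with $g$ gates and inputs $\alpha_i,\beta_i$ for $i\neq x$. There is a diagram with at most $2g+1$ variables in cluster $x$, and at most three in every other cluster, such that:
\begin{itemize}
\item[(a)] every query with $x\notin X$ is identifiable;
\item[(b)] a query with $x\in X$ and $Y\cap J\ne\emptyset$ is non-identifiable if and only if $\Gamma$ accepts it;
\item[(c)] if $|J|=1$, the C-DAG is acyclic.
\end{itemize}
\end{lemma}

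\begin{proof}
For each $i\ne x$, put two \emph{input variables} $a_i,b_i$ in cluster $i$. They represent $\alpha_i$ and $\beta_i$. Join all input variables pairwise by bidirected edges. For each $j\in J$, put a variable $e_j$ in cluster $j$, and add $b_i\to e_j$ for all $i\ne x$.

Pass the second input of each AND gate through a new OR gate of fan-in one. Make each of the at most $2g$ gates a variable in cluster $x$, and add one more variable $h$ to that cluster. Add the following edges.
\begin{itemize}
\item An OR gate has a directed edge to each of its inputs, and a bidirected edge to $h$.
\item An AND gate has a directed edge to its first input, and a bidirected edge to its second input.
\item The variable $h$ has a directed edge to the output of $\Gamma$, and a bidirected edge to every input variable.
\end{itemize}
This graph is acyclic. Directed edges between clusters never enter $x$, and each of them leaves $x$ or enters $J$. This gives (c).

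Let $(F,S)$ be a hedge for any query. By (H1), no $e_j$ lies in $F$. By (H2), every input variable in $F$ is then active. So the treated variables of $F$ lie in cluster $x$, which proves (a).

Now let $x\in X$ and $Y\cap J\ne\emptyset$. An input variable is active exactly when the input it represents is true, and no variable of cluster $x$ is active.

Suppose $(F,S)$ is a hedge. Then $F$ meets both cluster $x$ and the input variables. Every bidirected edge between these two sets is incident to $h$, so $h\in F$. By (H2), the output of $\Gamma$ lies in $F$. We show by induction along the circuit that every gate in $F$ is true. The input variables in $F$ are true, as noted above. An OR gate in $F$ has an input in $F$, by (H2). An AND gate in $F$ has its first input in $F$, by (H2). Its second input is its only bidirected neighbor, so that input is in $F$ by (H1). This completes the induction, and $\Gamma$ accepts.

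Conversely, suppose $\Gamma$ accepts. Let $S$ be the set of true input variables, which is nonempty because $Y\ne\emptyset$. Let $F$ consist of $S$, $h$ and the true gates. Every member of $F\setminus S$ has a child in $F$, and so has a directed path to $S$ inside $F$. The members of $S$ and the true OR gates are bidirected neighbors of $h$. Each true AND gate is a bidirected neighbor of a true OR gate. Hence $(F,S)$ is a hedge.
\end{proof}

\subsection{Cluster Reduction}

\begin{lemma}[Splitting]\label{lem:split}
Let $f$ be a nondecreasing Boolean function of the states of $j\geq1$ clusters other than $x$. Some circuit with at most $4\cdot3^{j/2}$ gates computes $f$ on all queries with $x\in X$ and $Y\neq\emptyset$.
\end{lemma}

\begin{proof}
Split the $j$ clusters into sets $A$ and $B$ of sizes $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. For $u\in\{0,1,2\}^A$, let $\mu_u=[\sigma_i\ge u_i\text{ for all }i\in A]$. Define $\nu_v$ for $v\in\{0,1,2\}^B$ in the same way. On the queries in question, the single gate $\bigvee_{i\ne x}\alpha_i$ computes $\mu_0=\nu_0=1$. Every other $\mu_u$ or $\nu_v$ is the AND of one input and a function of the same kind with one fewer nonzero coordinate. Since $f$ is nondecreasing,
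\[
f=\bigvee_u\Big(\mu_u\wedge\bigvee_{v:\,f(u,v)=1}\nu_v\Big).
\]
The total number of gates is $3\cdot3^{|A|}+3^{|B|}\le4\cdot3^{j/2}$.
\end{proof}

Let $\I$ be any set of queries. For $x\in[k]$ and a query $q$ with $x\in X_q$, define
\begin{equation}\label{eq:fx}
f_x(q)=\big[\text{no }p\in\I\text{ has }x\in X_p\subseteq X_q\text{ and }Y_p\supseteq Y_q\big].
\end{equation}
This is a nondecreasing function of the states of the other $k-1$ clusters. Algorithm~\ref{alg} builds one gadget for each of these functions.

\begin{algorithm}[ht]
\caption{Lossless cluster reduction}\label{alg}
\KwData{A set of queries $\I$, for instance $\I(\G)$, computed by $3^k$ hedge tests}
\KwResult{A diagram $\G_{\mathrm{red}}$}
\textbf{Step 1: Circuits.} For each $x\in[k]$, build a circuit $\Gamma_x$ for $f_x$ by Lemma~\ref{lem:split}\;
\textbf{Step 2: Gadgets.} Turn $\Gamma_x$ into a diagram $\G_x$ by Lemma~\ref{lem:sim}, with $J=[k]\setminus\{x\}$\;
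\textbf{Step 3: Union.} Return the disjoint union of $\G_1,\dots,\G_k$\;
\end{algorithm}

\subsection{Probes for a Prescribed Cluster Graph}
Algorithm~\ref{alg} may change the C-DAG. To preserve it, we need a different way to read a query. Fix a mixed graph $\HH$ on $[k]$ without loops. Activity and hedges in $\HH$ are defined as for a diagram with singleton clusters; these definitions do not use acyclicity.

A directed walk in $\HH$ is \emph{$q$-open} if it visits $Y_q$, and does so before any visit to $X_q$. Thus $i$ is $q$-active in $\HH$ exactly when a $q$-open walk starts at $i$.

For each query $p$ we build an automaton that follows the walks that are not $p$-open. Its nodes are the pairs $(i,\varphi)\in[k]\times\{0,1\}$, except the pairs $(i,0)$ with $i\in Y_p$. The bit $\varphi$ records whether $X_p$ has been visited. There is a transition from node $(i,\varphi)$ to node $(i',\varphi')$ when $i\to i'$ in $\HH$ and $\varphi'=\max(\varphi,[i'\in X_p])$. For $i\notin Y_p$, the \emph{start node} of $i$ is $(i,[i\in X_p])$. A walk of $\HH$ from such an $i$ lifts to a walk from this node if and only if it is not $p$-open.

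Unroll the automaton into an acyclic graph $\mathcal P_p$. For each node $(i,\varphi)$ and each $1\le d\le2k$, it has a variable $(i,\varphi,d)$ in cluster $i$. For each transition and each $d<2k$, it has the edge $(i,\varphi,d)\to(i',\varphi',d+1)$. These variables will receive no further children and no bidirected edges.

A \emph{$p$-probe} in a cluster $i\notin Y_p$ is a variable of that cluster whose children are exactly the variables $(i',\varphi',1)$ of $\mathcal P_p$ such that $(i',\varphi')$ is a successor of the start node of $i$.

\begin{lemma}[Probes]\label{lem:probe}
A $p$-probe in cluster $i$ is $q$-active if and only if some walk of $\HH$ from $i$ is $q$-open and not $p$-open.
\end{lemma}

\begin{proof}
A path witnessing that the probe is $q$-active projects to a $q$-open walk. This walk follows the automaton, so it is not $p$-open. Conversely, take a walk as in the statement, stop it at its first visit to $Y_q$, and lift it to the automaton. The lift ends over $Y_q$ and uses no node over $X_q$. After removing cycles it has fewer than $2k$ transitions, so it gives a directed path from the probe that witnesses activity.
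\end{proof}

In particular, a $p$-probe is never $p$-active. A \emph{plain probe} is a probe for the query $(\emptyset,\emptyset)$. A plain probe in cluster $i$ is $q$-active exactly when $i$ is $q$-active in $\HH$.

\section{Theoretical Analysis}

\subsection{Complete Axiomatization}

\begin{theorem}[Laws of macro identifiability]\label{thm:axioms}
A set of queries $\I$ is the pattern of some diagram if and only if it satisfies the following.
\begin{itemize}
\item[(I1)] It contains every query with $X=\emptyset$ or $Y=\emptyset$.
\item[(I2)] If $(X,Y)\in\I$ and $Y'\subseteq Y$, then $(X,Y')\in\I$.
\item[(I3)] If $(X,Y)\in\I$ and $(X',Y)\in\I$, then $(X\cup X',Y)\in\I$.
\end{itemize}
In that case Algorithm~\ref{alg} returns a diagram with pattern $\I$ and at most $5\cdot3^{k/2}+3k$ variables per cluster.
\end{theorem}

\begin{example}
The queries with $X=\emptyset$ or $|Y|\le|X|$ satisfy (I1)--(I3). So there is a diagram in which the effect of a nonempty set of clusters is identifiable precisely on those outcome sets that are no larger than it.
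\end{example}

The laws themselves follow quickly from the hedge criterion. The substance of the theorem is that there are no others. This is specific to clusters: for two single variables, acyclicity forces one of the two opposite effects to be identifiable.

\begin{proof}
First let $\I=\I(\G)$. A hedge needs both a treated variable and an active one, which gives (I1). Enlarging $Y$ or shrinking $X$ keeps active variables active. Hence a hedge for $(X,Y')$ is a hedge for $(X,Y)$ when $Y'\subseteq Y$, which gives (I2). A hedge for $(X\cup X',Y)$ meets a cluster of $X$ or of $X'$. It is then a hedge for $(X,Y)$ or for $(X',Y)$, which gives (I3).

Conversely, let $\I$ satisfy (I1)--(I3). By Lemmas~\ref{lem:sim} and~\ref{lem:split} and (H3), a query $q$ is non-identifiable in $\G_{\mathrm{red}}$ exactly when $Y_q\ne\emptyset$ and $f_x(q)=1$ for some $x\in X_q$. If this holds, taking $p=q$ in \eqref{eq:fx} shows that $q\notin\I$.

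Suppose it does not hold. If $X_q$ or $Y_q$ is empty, then $q\in\I$ by (I1). Otherwise, for each $x\in X_q$ there is a query $(X_x,Y_x)\in\I$ with $x\in X_x\subseteq X_q$ and $Y_x\supseteq Y_q$. By (I2), $(X_x,Y_q)\in\I$. The sets $X_x$ have union $X_q$, so $q\in\I$ by (I3).

Finally, cluster $x$ receives at most $8\cdot3^{(k-1)/2}+1$ variables from $\G_x$, and at most three from each other gadget. The total is at most $5\cdot3^{k/2}+3k$.
\end{proof}

The closure of any set of queries $\Sigma$ under (I1)--(I3) is therefore a pattern. So the identifiability of all queries in $\Sigma$ forces that of $q$ in every diagram if and only if $q$ can be derived from $\Sigma$ by these rules.

\subsection{The Number of Representatives}

\begin{theorem}[Size of a lossless reduction]\label{thm:size}
For every $1\le j\le k-2$ there is a diagram with $k$ clusters, an acyclic C-DAG and at most $8\cdot3^{j/2}+3k$ variables, such that every equivalent diagram has at least $3^{j/2}/(4j^{1/4})$ variables. Consequently, for $k\ge3$,
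\[
\frac{3^{k/2}}{12\,k^{5/4}}\le r(k)\le5\cdot3^{k/2}+3k,
\qquad\text{and so}\qquad \lim_{k\to\infty}r(k)^{1/k}=\sqrt3 .
\]
\end{theorem}

\begin{example}
Take $k=10$ and $j=8$. There are $1+56+420+560+70=1107$ vectors in $\{0,1,2\}^8$ with sum $8$, so the proof below produces at least $2^{1107}$ patterns. By \eqref{eq:count}, diagrams with three variables per cluster have at most $2^{870}10^{30}<2^{970}$ patterns. Hence some diagram with ten clusters and an acyclic C-DAG has no lossless reduction to three representatives per cluster.
\end{example}

The square root appears because a diagram on $n$ variables holds about $n^2$ bits. The upper bound shows that hedges can use nearly all of this capacity.

\begin{proof}
We first count small diagrams. Adding isolated variables does not change a pattern, so we may pad a diagram to exactly $n\ge k$ variables. Number them in a topological order. There are then four choices of edges for each pair and $k$ choices of cluster for each variable. Hence the diagrams with at most $n$ variables have at most
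\begin{equation}\label{eq:count}
2^{n(n-1)}k^n\le2^{2n^2}
\end{equation}
patterns.

Next, let $L$ be a largest set of vectors in $\{0,1,2\}^j$ with a common coordinate sum. The sum of a uniformly random vector has variance $2j/3$. By Chebyshev's inequality, at least three quarters of the vectors have their sum among $4\sqrt{2j/3}+1\le4.5\sqrt j$ or fewer values. Thus $|L|\ge3^j/(6\sqrt j)$.

For $E\subseteq L$, let $f_E(\sigma)=[\sigma\ge u\text{ for some }u\in E]$, viewed as a function of the states of clusters $3,\dots,j+2$. Apply Lemmas~\ref{lem:split} and~\ref{lem:sim} with $x=1$ and $J=\{2\}$. This gives a diagram $\G_E$ with an acyclic C-DAG and at most $8\cdot3^{j/2}+3k$ variables.

For $u\in L$, consider the query in which cluster $1$ is a treatment, cluster $2$ is an outcome, clusters $3,\dots,j+2$ have states $u$, and all others have state $1$. Distinct vectors in $L$ are incomparable, so this query is non-identifiable in $\G_E$ exactly when $u\in E$. The $2^{|L|}$ diagrams $\G_E$ therefore have distinct patterns. If each is equivalent to a diagram with at most $n$ variables, then \eqref{eq:count} gives $2n^2\ge|L|$, and hence $n\ge3^{j/2}/(4j^{1/4})$.

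Taking $j=k-2$ and dividing by $k$ gives the lower bound on $r(k)$. The upper bound is Theorem~\ref{thm:axioms}.
\end{proof}

The obstruction is not confined to exponentially large inputs. For every $j\le k-2$ with $3^{j/2}\ge k$, the theorem gives a diagram with $n=O(3^{j/2})$ variables that cannot be reduced below $\Omega(n/(\log n)^{1/4})$ variables.

\subsection{Preserving the Cluster Graph}

For $A\subseteq[k]$, write $q\preceq_A p$ if every $q$-open walk of $\HH$ that starts in $A$ is also $p$-open.

\begin{theorem}[Patterns under a prescribed C-DAG]\label{thm:cdag}
Let $\HH$ be a mixed graph on $[k]$ without loops. A set of queries $\I$ is the pattern of a diagram with C-DAG $\HH$ if and only if the following holds.
\begin{itemize}
\item[$(*)$] Every $q\notin\I$ has a hedge $(T,A)$ in $\HH$ such that no $p\in\I$ satisfies both $X_p\cap T\ne\emptyset$ and $q\preceq_Ap$.
\end{itemize}
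In that case the diagram can be chosen with at most $6k3^k$ variables per cluster. In particular, every diagram is equivalent to one of this size with the same C-DAG.
\end{theorem}

\begin{example}
Let $\HH$ consist of $1\to2\to3\to4$ and $1\bi2$. The only hedge for $q=(\{1\},\{4\})$ has $T=\{1,2\}$ and $A=\{2\}$. For $p=(\{1\},\{3\})$ we have $q\preceq_Ap$. So in every compatible diagram, identifiability of $p$ implies that of $q$. This implication does not follow from (I1)--(I3).
\end{example}

The difficulty is that a small copy of a hedge for $q$ may contain hedges for queries that must remain identifiable. We therefore spread each hedge over several \emph{cores}, so that no directed edge stays within a core. The cores are joined by \emph{bridges}, and each identifiable query breaks the bridges that it would need.

\begin{proof}
\emph{Necessity.} Let $\G$ have C-DAG $\HH$ and pattern $\I$. Let $q\notin\I$, with hedge $(F,S)$. Let $T$ and $A$ be the sets of clusters that meet $F$ and $S$. Paths of $\G$ project to walks of $\HH$ once steps inside a cluster are dropped. So $(T,A)$ is a hedge for $q$ in $\HH$.

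Suppose $X_p\cap T\neq\emptyset$ and $q\preceq_Ap$. Each variable of $S$ has a path witnessing that it is $q$-active. The projection of this path is a $q$-open walk from $A$, so it is $p$-open. An initial segment of the path then shows that the variable is $p$-active. Thus $(F,S)$ is a hedge for $p$, and $p\notin\I$.

\emph{Construction.} Assume $(*)$. Start with the graphs $\mathcal P_p$ for all queries $p$. A \emph{row} is a set of $k$ plain probes, one in each cluster, in which the probes in clusters $i$ and $i'$ are joined by a bidirected edge whenever $i\bi i'$ in $\HH$. Create one row $R_0$, called the hub. For each $(t,\varepsilon)\in[k]\times\{0,1\}$, add a bridge and a core as follows.

\emph{Bridge $(t,\varepsilon)$.} List the queries $p_1,\dots,p_m$ of $\I$ whose treatment set contains $t$. We have $m\ge1$, because $(\{t\},\emptyset)$ has no hedge and so lies in $\I$. Create new rows $R_1,\dots,R_m$. For each $l\le m$ and each $i\notin Y_{p_l}$, create a $p_l$-probe in cluster $i$. Join it by bidirected edges to the members of $R_{l-1}$ and $R_l$ in cluster $i$.

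\emph{Core $(t,\varepsilon)$.} For $i\in[k]$ and $0\le d<k$, the core has a variable $c(t,\varepsilon,i,d)$ in cluster $i$. The variables with $d=0$ are the members of the last row $R_m$ of the bridge, and the others are new. Add the edges
\begin{align*}
c(t,\varepsilon,i,d)&\bi c(t,\varepsilon,i',d') &&\text{for } i\bi i'\text{ in }\HH\text{ and all }d,d',\\
c(t,\varepsilon,i,d)&\to c(i,1-\varepsilon,i',d-1) &&\text{for } i\to i'\text{ in }\HH\text{ and }d\ge1.
\end{align*}
Note that a directed edge out of cluster $i$ enters a core indexed by $i$.

Call the result $\G'$. It is acyclic, since directed edges between cores decrease $d$ and all other directed edges lead into or forward within some $\mathcal P_p$. Every edge between different clusters lies over an edge of $\HH$, and every edge of $\HH$ is used by the cores. So the C-DAG of $\G'$ is $\HH$. Each cluster has at most $4k3^k$ variables in the graphs $\mathcal P_p$, at most $4k3^{k-1}$ in the bridges, and at most $2k^2$ others. The total is at most $6k3^k$.

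\emph{Queries in $\I$ are identifiable in $\G'$.} Suppose that $p\in\I$ has a hedge $(F,S)$. By (H1), $F$ avoids all the unrolled automata. By (H2), every probe in $F$ is then $p$-active. Hence $F$ contains no $p$-probe, by Lemma~\ref{lem:probe}.

Let $v\in F$ be treated. By (H2) it has a child $w\in F$. So $v=c(t,\varepsilon,i,d)$ with $d\ge1$ and $i\in X_p$, and $w$ lies in core $(i,1-\varepsilon)$. Since $i\in X_p$, the query $p$ is listed in bridge $(i,1-\varepsilon)$. Every bidirected path from core $(i,1-\varepsilon)$ to another core therefore passes through a $p$-probe. But $v$ lies in another core, because $\varepsilon\neq1-\varepsilon$. This contradicts the c-connectedness of $F$.

\emph{Queries outside $\I$ are not identifiable in $\G'$.} Let $q\notin\I$, and take $(T,A)$ from $(*)$. Consider a bridge $(t,\varepsilon)$ with $t\in T$, and a query $p_l$ listed in it. Then $X_{p_l}\cap T\ne\emptyset$, so $q\not\preceq_Ap_l$. Thus some walk from some $i\in A$ is $q$-open and not $p_l$-open. In particular $i\notin Y_{p_l}$, and by Lemma~\ref{lem:probe} the $p_l$-probe of this bridge in cluster $i$ is $q$-active.

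Let $S$ contain one such probe for each $t\in T$, each $\varepsilon$ and each $l$. Add to $S$ all members of the hub, and of the rows of these bridges, that lie in clusters of $A$. Every variable of $S$ is $q$-active. Since $A$ is c-connected, so is the part of $S$ in each row, and the chosen probes link consecutive rows. So $S$ is c-connected.

For $i\in T$, let $\delta(i)<k$ be the length of a shortest directed path from $i$ to $A$ inside $T$. Put
\[
F=S\cup\{c(t,\varepsilon,i,\delta(i)):t,i\in T,\ \varepsilon\in\{0,1\}\}.
\]
For fixed $(t,\varepsilon)$, the variables $c(t,\varepsilon,i,\delta(i))$ form a copy of the c-connected set $T$, and those with $i\in A$ lie in $S$. So $F$ is c-connected. If $\delta(i)\ge1$ and $i'$ follows $i$ on a shortest path to $A$ inside $T$, then
\[
c(t,\varepsilon,i,\delta(i))\to c(i,1-\varepsilon,i',\delta(i'))\in F.
\]
So every variable of $F$ has a directed path to $S$ inside $F$. Finally, $T$ meets $X_q$, so $F$ contains a treated variable. Thus $(F,S)$ is a hedge for $q$.
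\end{proof}

Together with Theorem~\ref{thm:size}, this shows that the worst-case number of representatives is $2^{\Theta(k)}$ when the C-DAG must be kept. The same is true if only acyclic C-DAGs are considered.

\subsection{Queries of Bounded Order}

Define $r_t(k)$ like $r(k)$, but require agreement only on the queries with $|X|+|Y|\le t$.

\begin{theorem}[When a constant suffices]\label{thm:order}
We have $r_2(k)\le2$ for all $k$. For each fixed $t\ge3$, we have $r_t(k)=\Omega(k^{t/2-1})$.
\end{theorem}

\begin{proof}
For $t=2$, give cluster $i$ two variables $o_i$ and $e_i$. Add both $o_i\to e_j$ and $o_i\bi e_j$ exactly when $(\{i\},\{j\})$ is non-identifiable. If these edges are present, then $(\{o_i,e_j\},\{e_j\})$ is a hedge for that query. If they are absent, no variable of cluster $i$ has a directed path to cluster $j$, so there is no hedge.

For $t\ge3$, choose any set $E$ of queries $(\{x\},Y_0)$ with $|Y_0|=t-1$. Declare $(X,Y)$ non-identifiable exactly when $(X,Y_0)\in E$ for some $Y_0\subseteq Y$. The remaining queries satisfy (I1)--(I3), so they form a pattern by Theorem~\ref{thm:axioms}. Different sets $E$ give patterns that differ on a query of order $t$. If diagrams with $n$ variables suffice, then \eqref{eq:count} gives $2n^2\ge k\binom{k-1}{t-1}$. Hence $n/k=\Omega(k^{t/2-1})$.
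\end{proof}

So a constant number of representatives suffices for the effect of one cluster on another. Allowing a second outcome cluster already requires $\Omega(\sqrt k)$.

\subsection{Computational Complexity}

\begin{theorem}[Finding and checking reductions]\label{thm:conp}
For a diagram with $n$ variables, the reductions of Theorems~\ref{thm:axioms} and~\ref{thm:cdag} can be computed in time $2^{O(k)}n^{O(1)}$. When $k$ is part of the input, deciding whether two diagrams are equivalent is coNP-complete.
\end{theorem}

\begin{proof}
The pattern is found by $3^k$ hedge tests, and both constructions then take time $2^{O(k)}$. A query on which two diagrams disagree certifies inequivalence, so equivalence is in coNP.

For hardness, let $\phi$ be a CNF formula with at least one clause. Use cluster $1$ and one further cluster for each literal. Let $\Gamma_0$ accept when $Y$ contains two complementary literals. Let $\Gamma_1$ accept when $Y$ contains a literal of every clause. Both are circuits of polynomial size in the inputs $\alpha_i$. Apply Lemma~\ref{lem:sim} to $\Gamma_0$ and to $\Gamma_0\vee\Gamma_1$, with $x=1$ and $J=[k]\setminus\{1\}$. The resulting diagrams disagree on some query exactly when a consistent set of literals meets every clause, that is, when $\phi$ is satisfiable.
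\end{proof}

\section{Conclusion}

Macro identifiability obeys only two nontrivial laws. Every diagram can therefore be replaced by one whose size depends only on the number of clusters, but that size must grow like $(\sqrt3)^k$. As in L2C, what is preserved is which effects are identifiable. Our representatives are new variables, so identifying formulas must still be obtained from the original diagram.

Three questions remain open. The bounds on $r(k)$ differ by a factor of order $k^{5/4}$. When the C-DAG must be preserved, we have shown only that the base of the exponential lies between $\sqrt3$ and $3$. Finally, we do not know a complete set of laws for conditional macro effects.

\end{document}
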